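# The Price of Not Estimating the Mean: Minimax Relative Errors of Variance Estimators with Limited Memory

Claude

*Autonomous unpublished manuscript*

*Tong et al. (2008) suggested that variance estimators which avoid fitting the mean function pay for it in their relative error, the second-order term of the mean squared error. We use memory to limit how much of the mean an estimator can retain, and we determine the resulting price. The observations are independent and identically distributed, with a bounded design density on $[0,1]^d$, independent errors with a bounded fourth moment, and a mean of known Hölder smoothness $s=\alpha d>d/4$. Among all estimators that read the data $p$ times in sampling order and keep $S$ bits, the minimax relative error is, up to constant factors,*

$$B^{-2\alpha}+n^{-\frac{2\alpha-1}{2\alpha+1}}\Big(\frac{\log n}{B}\Big)^{\frac{2\alpha}{2\alpha+1}}+n^{-\frac{4\alpha-1}{4\alpha+1}},\qquad B=pS.$$

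*This holds when $S$ exceeds a fixed power of $\log n$ and, if $s\le d/2$, when $B$ exceeds some positive power of $n$. The first term is the squared error of the best $B$-bit description of the mean. The last is the rate of Hall and Marron (1990), which is attainable exactly when $B$ is at least of order $n^{2d/(4s+d)}\log n$. Asymptotic efficiency with polylogarithmic $B$ is possible if and only if $s\ge d/2$.*

**Keywords** Asymptotic efficiency; Data stream; Minimax lower bound; Nonparametric regression; Relative error; Variance estimation.

**Mathematics Subject Classification** Primary 62G08; Secondary 62C20, 68Q17.

## 1. Introduction

Suppose that we observe

$$Y_i=g(X_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $X_i\in[0,1]^d$, the function $g$ is unknown, and the errors are i.i.d. with mean zero and variance $\sigma^2$. If the errors were observed, $\bar\sigma^2=n^{-1}\sum\epsilon_i^2$ would estimate $\sigma^2$ with mean squared error (MSE) $n^{-1}\mathrm{var}(\epsilon^2)$. The relative error of an estimator $T$,

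$$\mathrm{RE}(T)=\frac{n\,E(T-\sigma^2)^2}{\mathrm{var}(\epsilon^2)}-1,$$

measures what is lost because $g$ is unknown.

Let $d=1$ and let $g$ have $s$ derivatives. Hall and Marron (1990) obtained the optimal relative error $n^{-(4s-1)/(4s+1)}$ from the residuals of a kernel fit. For a difference-based estimator on an equidistant design, Tong et al. (2008) obtained the larger rate $n^{-(2s-1)/(2s+1)}$. They suggested that the gap is the cost of doing without an estimate of $g$.

The algebraic form of an estimator cannot decide this question. If a symmetric matrix $G$ satisfies $G\mathbf 1=0$, then

$$Y^TGY=-\frac12\sum_{i\ne i'}G_{ii'}(Y_i-Y_{i'})^2.$$

Thus the Hall–Marron estimator is itself a signed combination of squared differences. What distinguishes the classical difference-based estimators is that they carry almost nothing about $g$ from one observation to the next. This suggests a formulation that covers estimators of every form: restrict the number of bits carried, and ask for the smallest possible relative error.

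In this article, we solve that problem for random designs with $\alpha=s/d>1/4$. An estimator may read the data $p$ times, in the order in which they were sampled, and keep $S$ bits. Put $B=pS$ and

$$\psi_n(B)=B^{-2\alpha}+n^{-\frac{2\alpha-1}{2\alpha+1}}\Big(\frac{\log n}{B}\Big)^{\frac{2\alpha}{2\alpha+1}}+n^{-\frac{4\alpha-1}{4\alpha+1}}. \tag{2}$$

Over the model class of Sec. 3.1, the minimax relative error is of exact order $\psi_n(B)$, with no logarithmic gap. We require $S$ to exceed a power of $\log n$. For the lower bound when $s\le d/2$, we also require $B\ge n^\eta$ for some fixed $\eta>0$.

The first term in (2) gives a precise form to the suggestion of Tong et al. (2008). Up to a constant, the worst-case relative error is at least the squared error with which the estimator could have stored the mean function. The second term runs from their rate to that of Hall and Marron as the budget grows.

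Sec. 2 reviews earlier work. Sec. 3 gives the estimator and the two main theorems. Sec. 4 compares the result with unrestricted residual-based estimation, and Sec. 5 contains the proofs.

## 2. Existing Results

### 2.1. *Variance Estimators*

The fixed-order estimators of Rice (1984), Gasser et al. (1986) and Hall et al. (1990) have relative errors that do not vanish. Müller et al. (2003) and Tong and Wang (2005) achieved efficiency by using a growing number of differences per observation. The second-order terms of such estimators were studied by Tong et al. (2008, 2013). Aronow and Lopatto (2026) and Dobriban et al. (2026) treat rough random designs in the range $s<d/4$, where the root-$n$ rate fails. None of these papers restricts memory.

### 2.2. *Inference with Limited Memory*

Quan and Lin (2022) studied the memory needed to estimate $g$ in one pass. The closest work to our second term concerns testing uniformity on $k$ points (Diakonikolas et al., 2019). Canonne and Yang (2024) detect a deviation $\varepsilon$ with $S$ bits once $n$ is of order $k\varepsilon^{-2}(\log n/S)^{1/2}$, and they ask for matching lower bounds. The same trade-off underlies the second term of (2). We know of no earlier determination of a second-order minimax risk under a memory constraint.

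Our proofs borrow several ideas.

- The estimator uses the telescoping of multilevel Monte Carlo (Giles, 2008).
- Reducing a stream to two-party problems by a hybrid argument follows Dinur (2020) and Li and Lyu (2025). Adding the contributions of separate blocks is in the spirit of Braverman et al. (2016).
- The two-party inequality (14) is due to Hadar et al. (2019).
- Lemma 5.4 is a Fisher information counterpart of the logarithmic bounds for the coin problem of Braverman et al. (2020, 2024), and it uses their idea of adding information over time scales.
- Lemma 5.5 is related to the gap-Hamming problem (Chakrabarti and Regev, 2012; Vidick, 2012).

## 3. Estimators with Limited Memory

### 3.1. *Setting*

Fix $s>d/4$ and constants $C_g>0$, $C_f\ge1$ and $C_\epsilon\ge48$. Let $\ell=\lceil s\rceil-1$. Let $\mathcal H$ consist of the functions on $[0,1]^d$ whose partial derivatives of order at most $\ell$ are bounded by $C_g$, those of order $\ell$ being $(s-\ell)$-Hölder with constant $C_g$. The model class $\mathcal P$ is defined by three conditions:

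- $g\in\mathcal H$.
- The $X_i$ are i.i.d. with an unknown density $f\le C_f$.
- The errors are independent of the design, with $E\epsilon^4\le C_\epsilon$ and $\mathrm{var}(\epsilon^2)\ge1/C_\epsilon$.

The density need not be smooth or bounded away from zero.

A *$(p,S)$-estimator* has a state in $\{0,1\}^S$ and reads observations $1,\dots,n$ in order, $p$ times. Each new state is a measurable function of the old state, the current observation, the time and fresh random bits. The estimate is a function of the final state. Computation within an update is unrestricted. Define

$$\mathcal R_n(p,S)=\inf_T\,\sup_{\mathcal P}\mathrm{RE}(T),$$

where the infimum is over all $(p,S)$-estimators.

Throughout, $n$ is sufficiently large. The positive constants $c,C$ may change from line to line and do not depend on $n$, $p$, $S$ or the member of $\mathcal P$. We write

$$m_*=n^{2/(4\alpha+1)},\qquad m=\min(B/\log n,\ m_*),\qquad \chi=n(n^2m)^{-2\alpha/(2\alpha+1)},$$

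so that $\psi_n(B)\asymp B^{-2\alpha}+\chi$.

### 3.2. *A Multilevel Estimator*

Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into $k_j=2^{jd}$ dyadic cubes. Let $j_0$ be the largest $j$ with $k_j\le m$, and let $J$ be the smallest $j$ with $k_j^{4\alpha+2}\ge n^2m$. Then

$$k_{j_0}\le m\le k_J\le 2^dm_*=o(n),\qquad k_J^2/m\asymp n^2k_J^{-4\alpha}\asymp n\chi. \tag{3}$$

Let $b_j$ be the smallest power of two that is at least $k_j^{1+2\alpha}$. Counting backwards from $n$, cut $\{1,\dots,n\}$ into *epochs* of length $b_j$, of which the earliest may be shorter. Call this partition $\mathcal I_j$. As $j$ increases, the cubes shrink and the epochs grow. At level $J$ there is a single epoch.

For $Q\in\mathcal Q_j$ and $I\in\mathcal I_j$, fit a polynomial of degree at most $\ell$ by least squares to the observations with $i\in I$ and $X_i\in Q$. Let $R(Q,I)$ be the residual sum of squares, and let $R_j=\sum_{Q,I}R(Q,I)$. Let $D$ be the sum of the ranks of the fits at level $J$. Each rank is at most $q=\binom{\ell+d}{d}$.

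We imitate $R_J/(n-D)$ without computing most of these fits. For $Q\in\mathcal Q_j$ and $I\in\mathcal I_{j+1}$, put

$$\Delta(Q,I)=\sum_{Q'\in\mathcal Q_{j+1},\,Q'\subset Q}R(Q',I)\;-\sum_{I'\in\mathcal I_j,\,I'\subset I}R(Q,I').$$

These differences sum to $R_{j+1}-R_j$. For $j'\le j''$, estimate $R_{j''}-R_{j'}$ by

$$\hat\Delta(j',j'')=\sum_{j=j'}^{j''-1}\frac{k_j}{m_j}\sum_{I\in\mathcal I_{j+1}}\sum_{a=1}^{m_j}\Delta(Q_{j,I,a},I). \tag{4}$$

Here the $Q_{j,I,a}$ are independent and uniform on $\mathcal Q_j$, and

$$m_j=\Big\lceil m\,u_j\Big/\sum_{r=j'}^{j''-1}u_r\Big\rceil,\qquad u_j=k_j|\mathcal I_{j+1}|^{1/2}.$$

Independently, draw $\lceil m\rceil$ cubes uniformly with replacement from $\mathcal Q_J$, and let $\hat D$ be $k_J$ times their average rank. The estimator is

$$\hat\sigma^2=\hat R/(n-\hat D). \tag{5}$$

Put $\beta=(2\alpha-1)/(4\alpha^2)$. If $\alpha\le1/2$ or $m\ge n^\beta$, we take $\hat R=R_{j_0}+\hat\Delta(j_0,J)$.

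### 3.3. *Modification for Small Budgets*

Suppose that $\alpha>1/2$ and $m<n^\beta$, so that $m=B/\log n$. The preceding choice would give $(B/\log n)^{-2\alpha}$ in place of $B^{-2\alpha}$. To remove the logarithm we use compressed pilot fits, keeping the finer pilots on smaller regions that rotate through the design space.

Let $\gamma=\alpha+1/2\in(1,2\alpha)$ and $a_l=2^{\lceil\gamma dl\rceil}$. Let $L$ be the smallest integer with $2^{(\gamma-1)dL}\ge\log n$. Then $a_L$ is bounded by a power of $\log n$. Let $j_1$ be the smallest $j$ with $k_j\ge B$, and put

$$j_2=j_1+L,\qquad n_1=\lceil n^{1-1/(8\alpha^2)}\rceil.$$

Since $\beta(1+2\alpha)=1-1/(4\alpha^2)$, we have $k_{j_2}^{1+2\alpha}\le n_1$ and $j_2\le J$. Choose $n_0\in[a_Ln_1,3a_Ln_1]$ so that $a_Lb_{j_2}$ divides $n-n_0$.

*Weights.* Call the $K=k_{j_0}$ cubes of $\mathcal Q_{j_0}$ *patches*. Divide them into groups of $a_L$, and label the patches of each group $0,\dots,a_L-1$. For $0\le l\le L$, cut the last $n-n_0$ indices into $a_l$ equal *periods of order $l$*, numbered from zero.

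Draw $U$ uniformly from $\{0,\dots,a_L-1\}$. A patch with label $z$ is *active* in the period of order $l$ numbered

$$\big\lfloor a_l\{(z+U)\bmod a_L\}/a_L\big\rfloor.$$

Put $w_l(i,x)=a_l$ if the patch containing $x$ is active in the period of order $l$ containing $i$, and $w_l(i,x)=0$ otherwise. Then $w_0=1$, and $w_{l+1}\ne0$ implies $w_l\ne0$. Moreover, for every $x$ and every period $P$ of order $l<L$,

$$E_Uw_l=E_Uw_{l+1}=1,\qquad E_U(w_l-w_{l+1})^2\le a_{l+1},\qquad \sum_{i\in P}(w_l-w_{l+1})(i,x)=0. \tag{6}$$

*Pilots.* Let $W$ be a patch, $l<L$ and $j=j_1+l$. There is a finite set $\mathcal N$ of uniformly bounded functions on $W$, polynomial of degree at most $\ell$ on the cubes of $\mathcal Q_j$, which approximates each member of $\mathcal H$ within $Ck_j^{-\alpha}$ uniformly on $W$ and satisfies

$$\log|\mathcal N|\le Ck_j/K\asymp 2^{ld}\log n. \tag{7}$$

This is verified in Lemma 5.2. Cut the $a_Ln_1$ indices preceding each period of order $l$ into $a_L$ windows of length $n_1$, one for each label. The pilot on $W$ for that period is the least squares element of $\mathcal N$, computed from the window belonging to the label of $W$.

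This defines a function $\hat g_{l,i}$ on $[0,1]^d$, the same for all $i$ in the period and independent of $U$. It will be computed only on active patches. Put

$$\tilde R=\sum_{l<L}\sum_{i>n_0}(w_l-w_{l+1})(i,X_i)\{Y_i-\hat g_{l,i}(X_i)\}^2+\sum_{Q,I}w_L(I,Q)R(Q,I). \tag{8}$$

The last sum is over $Q\in\mathcal Q_{j_2}$ and the epochs $I\in\mathcal I_{j_2}$ after $n_0$. The weight $w_L$ is constant on each such pair. In (5) we now use

$$\hat R=R^{0}_{j_0}+\hat\Delta^{0}(j_0,j_2)+\tilde R+\hat\Delta(j_2,J), \tag{9}$$

where the superscript $0$ means that only the first $n_0$ observations are used.

### 3.4. *The Minimax Relative Error*

**Theorem 3.1.** *Let $s>d/4$. There is a constant $C_0=C_0(s,d)\ge6$ such that, for all large $n$, all $p\ge1$ and all $S\ge(\log n)^{C_0}$,*

$$\mathcal R_n(p,S)\le C\psi_n(pS).$$

*The bound is attained by (5), computed in finite precision and with $B$ replaced by a fixed fraction of $pS$.*

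**Theorem 3.2.** *Let $s>d/4$, $p\ge1$ and $S\ge(\log n)^{C_0}$. If $s\le d/2$, assume also that $pS\ge n^\eta$ for a fixed $\eta>0$. Then, for all large $n$,*

$$\mathcal R_n(p,S)\ge c\,\psi_n(pS),$$

*where $c$ may depend on $\eta$. This remains true if the design is uniform, the errors are normal, and every update and the output have free access to $X_1,\dots,X_n$ and to a common random seed.*

The last assertion allows covariates to be matched in advance in any way. The loss comes from having to remember the responses.

## 4. Comparison with Residual-Based Estimators

With unrestricted memory, the residual-based estimator $R_J/(n-D)$ with $m=m_*$ attains the Hall–Marron rate; see Lemma 5.1(b). The next result follows from the two theorems by comparing the terms of (2). Budgets below $n^\eta$ are covered because $\mathcal R_n(p,S)$ is nonincreasing in $S$.

**Corollary 4.1.** *Let $s>d/4$, $S\ge(\log n)^{C_0}$ and $B=pS$.*

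(a) *If $s\ge d/2$, then $\mathcal R_n(p,S)\to0$, even for $p=1$.*

(b) *If $s<d/2$, then $\mathcal R_n(p,S)\to0$ if and only if $B/(n^{d/(2s)-1}\log n)\to\infty$.*

(c) *$\mathcal R_n(p,S)=O(n^{-(4s-d)/(4s+d)})$ if and only if $\liminf B/(n^{2d/(4s+d)}\log n)>0$.*

(d) *If $s>d/2$ and $B\le n^\beta(\log n)^{-d/(2s)}$, then $\mathcal R_n(p,S)\asymp B^{-2s/d}$.*

By the metric entropy of Hölder balls, $B^{-2s/d}$ is the order of the smallest worst-case integrated squared error of a $B$-bit code for $g$. In the range (d), the relative error for the variance therefore has the same order as the coding error for the mean.

A description of $g$ at the minimax accuracy takes about $n^{d/(2s+d)}$ bits. By (a), first-order efficiency needs far fewer when $s\ge d/2$. By (c), the Hall–Marron rate needs polynomially more.

For example, let $d=1$ and $s=2$. The three rates compared by Tong et al. (2008) require the following budgets in our setting.

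| Relative error | Source of the rate | Necessary and sufficient order of $B$ |
|---|---|---|
| $n^{-1/2}$ | Tong and Wang (2005) | $n^{1/8}$ |
| $n^{-3/5}$ | Tong et al. (2008) | $n^{3/20}$ |
| $n^{-7/9}$ | Hall and Marron (1990) | $n^{2/9}\log n$ |

The order of the data matters. If the observations arrive grouped by the cubes of $\mathcal Q_J$, as sorted univariate data do, then $R_J/(n-D)$ can be computed one cube at a time with $O(\log n)$ bits. For such data, limited memory costs nothing in rate.

We do not treat $s\le d/4$, unknown $s$, running time or the leading constants. For $s\le d/2$ and $B=n^{o(1)}$, our bounds determine $\mathcal R_n$ only within a factor $n^{o(1)}$.

## 5. Proofs

### 5.1. *The Upper Bound*

We first use exact arithmetic. Write $\nu=n-D$ and

$$\zeta(Q,I)=R(Q,I)-\sum_{i\in I,\,X_i\in Q}\epsilon_i^2.$$

On each cube of $\mathcal Q_j$, the function $g$ is within $Ck_j^{-\alpha}$ of a Taylor polynomial.

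**Lemma 5.1.** *Uniformly over $\mathcal P$:*

(a) *$E\zeta(Q,I)^2\le C$ for $Q\in\mathcal Q_j$ and $I\in\mathcal I_j$.*

(b) *$E(R_J/\nu-\sigma^2)^2\le n^{-1}\{\mathrm{var}(\epsilon^2)+C\chi\}$.*

(c) *Given the data, $\hat\Delta(j',j'')$ has mean $R_{j''}-R_{j'}$. Its expected conditional variance is at most*

$$\frac Cm\Big\{k_{j''}^2+n\Big(\sum_{j'\le j<j''}k_j^{1/2-\alpha}\Big)^2\Big\}.$$

*The same holds for $\hat\Delta^0$, with $R^0$ and $n_0$ in place of $R$ and $n$.*

*Proof.* (a) Let $H$ be the hat matrix of the fit, $r$ the vector of Taylor remainders and $N$ the number of observations involved. Then

$$\zeta=r^T(\mathrm{Id}-H)r+2r^T(\mathrm{Id}-H)\epsilon-\epsilon^TH\epsilon.$$

Since $N$ is binomial with mean at most $2C_fk_j^{2\alpha}$, we have $E\|r\|^4\le Ck_j^{-4\alpha}EN^2\le C$. This bounds the first two terms in mean square. The third is bounded because $H$ is a projection of rank at most $q$ and $E\epsilon^4\le C_\epsilon$.

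(b) Let $H$ now be the hat matrix of the whole level-$J$ fit. Put $G=\mathrm{Id}-H$ and $u=G(g(X_1),\dots,g(X_n))^T$. Given the design, the usual formula for quadratic forms (Dette et al., 1998) shows that the second moment of $R_J-\nu\sigma^2$ is

$$\|u\|^4+4\sigma^2\|u\|^2+4E\epsilon^3\sum_iu_iG_{ii}+\mathrm{var}(\epsilon^2)\sum_iG_{ii}^2+2\sigma^4\sum_{i\ne i'}H_{ii'}^2.$$

Here $\sum G_{ii}^2\le\nu$ and $\sum_{i,i'}H_{ii'}^2=D\le qk_J$. Because $\sum u_i=0$,

$$\Big|\sum u_iG_{ii}\Big|=\Big|\sum u_iH_{ii}\Big|\le\|u\|D^{1/2}.$$

Also $\|u\|^2\le Cnk_J^{-2\alpha}$. By (3), the second moment is at most $\nu\,\mathrm{var}(\epsilon^2)+Cn\chi$. Divide by $\nu^2$ and use $1/\nu\le1/n+Ck_J/n^2$ and $k_J\le k_J^2/m$.

(c) Unbiasedness follows from (4). Each $\Delta(Q,I)$ is a signed sum of boundedly many terms $\zeta$, since the squared errors cancel and $b_{j+1}/b_j\le C$. Hence $E\Delta(Q,I)^2\le C$. The expected conditional variance is therefore at most

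$$C\sum_j u_j^2/m_j\le C\Big(\sum_j u_j\Big)^2\Big/m.$$

Finally, $u_j\le k_j+n^{1/2}k_j^{1/2-\alpha}$. ∎

**Lemma 5.2.** *In the setting of Sec. 3.3, sets $\mathcal N$ satisfying (7) exist. Given the data, $\tilde R$ has mean $R_{j_2}-R^0_{j_2}$, and its expected conditional variance is at most $CnB^{-2\alpha}$.*

*Proof.* On a patch, a member of $\mathcal H$ is a polynomial with bounded coefficients plus $K^{-\alpha}$ times a rescaled member of a fixed Hölder ball. The coefficients can be specified to accuracy $k_j^{-\alpha}$ with $O(\log n)$ bits. A Hölder ball has sup-norm entropy $O(t^{-1/\alpha})$ at accuracy $t$ (Kolmogorov and Tikhomirov, 1959). Taking $t=(k_j/K)^{-\alpha}$ gives a $Ck_j^{-\alpha}$-net with logarithmic size at most $C(\log n+k_j/K)\le Ck_j/K$. Choose its elements from $\mathcal H$ and replace them by their piecewise Taylor polynomials. This gives $\mathcal N$.

We next bound the error of a pilot $\hat g$ on a patch $W$. Let $\|h\|_W^2$ be the average of $h(X_i)^2\mathbf 1_W(X_i)$ over its training window. Let $g^*\in\mathcal N$ approximate $g$, and let $H$ be the empirical projection onto the piecewise polynomials on $W$, of rank at most $qk_j/K$. The least squares inequality

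$$\|\hat g-g\|_W^2\le\|g^*-g\|_W^2+2\|H\epsilon\|_W\|\hat g-g^*\|_W$$

implies $\|\hat g-g\|_W\le\|g^*-g\|_W+2\|H\epsilon\|_W$. Thus

$$E\|\hat g-g\|_W^2\le C(k_j^{-2\alpha}+k_j/n_1)/K. \tag{10}$$

A random variable $0\le V\le C$ satisfies $Ee^{-2tV}\le e^{-tEV}$ for $t=1/(2C)$. Apply this to $V=(h-g)^2\mathbf 1_W$, sum the resulting exponential moments over $h\in\mathcal N$, and use Jensen's inequality. We obtain

$$E\max_{h\in\mathcal N}\Big\{\int_W(h-g)^2f-2\|h-g\|_W^2\Big\}\le\frac{C\log|\mathcal N|}{n_1}.$$

Combine this with (7) and (10), sum over patches and use $k_j^{1+2\alpha}\le n_1$. Then $E\int(\hat g_{l,i}-g)^2f\le Ck_{j_1+l}^{-2\alpha}$. The pilots are bounded and independent of the current period, so

$$e_{l,i}=\{Y_i-\hat g_{l,i}(X_i)\}^2-\epsilon_i^2\quad\text{satisfies}\quad Ee_{l,i}^2\le Ck_{j_1+l}^{-2\alpha}.$$

The conditional mean of $\tilde R$ follows from (6). Since $\sum_{l<L}(w_l-w_{l+1})+w_L=1$, its deviation from that mean is $T_0+\dots+T_L$, where

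$$T_l=\sum_{i>n_0}(w_l-w_{l+1})(i,X_i)\,e_{l,i}\quad(l<L),\qquad T_L=\sum_{Q,I}\{w_L(I,Q)-1\}\zeta(Q,I).$$

Let $l<L$, and condition on $U$ and the data preceding a period of order $l$. The summands in that period are independent, and their means add to zero by the last identity in (6). The sums over periods are therefore martingale differences, and

$$ET_l^2\le\sum_iE\{(w_l-w_{l+1})^2e_{l,i}^2\}\le Cn\,a_lk_{j_1+l}^{-2\alpha}.$$

Given $U$, the variable $T_L$ also has mean zero, because $E\zeta(Q,I)$ does not depend on $I$ and $\sum_I\{w_L(I,Q)-1\}=0$. Different epochs are independent.

To treat different cubes in one epoch, let $V,V'$ be functions of one observation that vanish unless $X\in Q$ and $X\in Q'$, respectively. Then $\mathrm{cov}(V,V')=-EV\,EV'$ and $(EV)^2\le(C_f/k_{j_2})EV^2$, and likewise for $V'$. Their correlation is thus at most $C/k_{j_2}$ in absolute value. The maximal correlation between the two coordinate sequences of i.i.d. pairs equals that of a single pair (Witsenhausen, 1975). With Lemma 5.1(a), this gives

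$$|\mathrm{cov}\{\zeta(Q,I),\zeta(Q',I)\}|\le C/k_{j_2},\qquad Q\ne Q'.$$

Hence $ET_L^2\le CE\sum_{Q,I}(w_L-1)^2\le Cn\,a_Lk_{j_2}^{-2\alpha}$.

We have shown that $ET_l^2\le CnB^{-2\alpha}2^{-(2\alpha-\gamma)dl}$ for all $l\le L$. Minkowski's inequality completes the proof. ∎

*Proof of Theorem 3.1.* Take $C_0$ large enough that $m\ge\log^4n$ and, in Sec. 3.3, that $a_L$ divides $K$.

*Risk.* In both constructions $\hat R$ has conditional mean $R_J$ given the data. We claim that

$$E(\hat R-R_J)^2\le Cn\psi_n(B). \tag{11}$$

Consider first Sec. 3.2. If $\alpha<1/2$, then

$$n^{1/2}\sum_{j<J}k_j^{1/2-\alpha}\le Cn^{1/2}k_J^{1/2-\alpha}\le Ck_J.$$

If $\alpha=1/2$, the left side is at most $Cn^{1/2}\log n\le Cn^{1/2}m^{1/4}\le Ck_J$. If $\alpha>1/2$, the second term in Lemma 5.1(c) contributes at most $Cnm^{-2\alpha}$, and $m^{-2\alpha}\le\chi$ for $m\ge n^\beta$. In each case (11) follows from (3).

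For (9), Lemmas 5.1(c) and 5.2 give the bound

$$C\{k_J^2/m+n_0m^{-2\alpha}+nB^{-2\alpha}+nk_{j_2}^{1-2\alpha}/m\}.$$

Here $n_0/n$ is polynomially small, and $k_{j_2}^{1-2\alpha}\le B^{1-2\alpha}/\log n$ by the choice of $L$. So (11) holds again.

Put $\tilde\sigma^2=\hat R/\nu$. Conditional unbiasedness removes the cross term between $R_J/\nu-\sigma^2$ and $(\hat R-R_J)/\nu$. Lemma 5.1(b) and (11) therefore give

$$E(\tilde\sigma^2-\sigma^2)^2\le n^{-1}\{\mathrm{var}(\epsilon^2)+C\psi_n(B)\}.$$

Write $\hat\sigma^2=(1+V)\tilde\sigma^2$, where

$$V=\frac{\hat D-D}{\nu}+\frac{(\hat D-D)^2}{\nu(n-\hat D)}.$$

Given the design, $V$ is independent of $\tilde\sigma^2$, and $\hat D\le qk_J\le n/2$ has mean $D$ and variance at most $q^2k_J^2/m$. Thus $|E(V\mid X)|+E(V^2\mid X)\le C\chi/n$. As $E\tilde\sigma^4\le C$, the factor $1+V$ adds at most $C\chi/n$ to the MSE.

*Precision.* Fix a large constant $A$. Evaluate all polynomials at covariates rounded to the grid of step $2^{-\lceil A\log_2n\rceil}$. The proofs above use only that the fitted functions on a cube form a space of dimension at most $q$ which contains the constants and approximates $\mathcal H$ within $Ck_j^{-\alpha}$. Rounding preserves these properties.

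Clip the responses at $\pm n^A$ and round them to the same grid. This changes each response by $O(n^{-2A})$ in mean square, which is negligible in (10). Define the pilots from these responses. Round each contribution to $\hat R$ before accumulating it, and return zero if any response was clipped. Clipping has probability $O(n^{1-4A})$.

In the absence of clipping, compare the result with the exact estimator that uses the same pilots. There are polynomially many sums of squares, with polynomially bounded weights. The difference is therefore at most $n^{C_1-A}(1+\|Y\|)$, with $C_1$ independent of $A$. For large $A$ the MSE increases by $O(n^{-3})$.

*Memory.* A polynomial fit is determined by boundedly many running sums, each now occupying $O(\log n)$ bits. The same is true of $\Delta(Q,I)$, and the storage is reused from epoch to epoch. Since $\sum m_j\le m+J$, everything except $\tilde R$ consists of $O(m)$ one-pass tasks of $O(\log n)$ bits each.

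For $\tilde R$, regard each group of patches as one task. At order $l$ it holds the pilots for the current and the next period, at most $2a_L/a_l$ in all. By (7) and $\gamma>1$, these take $O(a_L\log n)$ bits over all orders.

At any time the task trains at most one patch per order, and it computes $R(Q,I)$ on one patch. This takes $O(2^{Ld}\log^2n)=O(a_L\log n)$ bits. The $K/a_L$ groups thus use $O(K\log n)=O(B)$ bits.

All tasks together use at most $CB$ bits. For large $C_0$, each uses at most $S/4$. They share only $U$, the clipping flag and the accumulators for $\hat R$ and $\hat D$. Run the construction with budget $cB$ for a small $c$, and fill each pass greedily with tasks totalling at most $S/2$ bits. Every pass but the last then carries at least $S/4$ bits, so $p$ passes suffice. Since $\psi_n(cB)\le C\psi_n(B)$, the theorem follows. ∎

### 5.2. *Tools for the Lower Bound*

From now on the design is uniform and the errors are $N(0,v)$. All randomness of the estimator is placed in a seed $\omega$. Given $X=(X_1,\dots,X_n)$ and $\omega$, the estimator is a deterministic procedure that reads the responses. We write $\mathsf I$, $\mathsf h$ and $\mathrm{KL}$ for mutual information, differential entropy and Kullback–Leibler divergence.

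Call a prior *regular* if $g\in\mathcal H$ is independent of $v$, and $v$ has density $\varpi(v)=2\sin^2\{\pi(v-v_0)\}$ on $[v_0,v_0+1]$ for some $v_0\in[2,3]$. Such a prior is supported on $\mathcal P$. The next lemma uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

**Lemma 5.3.** *For every estimator $T$ and every regular prior,*

$$\max\Big\{\sup_{\mathcal P}\mathrm{RE}(T),\,0\Big\}\ge\frac n{64}E(T-\bar\sigma^2)^2-\frac Cn .$$

*Proof.* We may assume $ET^2<\infty$. Let $\mathcal F$ be generated by $(X,Y,g,\omega)$. Given $g$, the score for $v$ is $n(\bar\sigma^2-v)/(2v^2)$. Integration by parts gives

$$E(\bar\sigma^2-v\mid\mathcal F)=-\frac2nE\Big\{\frac{(v^2\varpi)'}{\varpi}\,\Big|\,\mathcal F\Big\},$$

which has mean square at most $C/n^2$. Since $T-\bar\sigma^2$ is $\mathcal F$-measurable,

$$E(T-v)^2-E(\bar\sigma^2-v)^2\ge\tfrac12E(T-\bar\sigma^2)^2-C/n^2.$$

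The left side is the prior mean of $2v^2\mathrm{RE}(T)/n$, and $v\le4$. ∎

Let $M_t\in\{0,1\}^B$ list the states reached after observation $t$ in each of the $p$ passes, with $M_0$ listing the states at their starts. For an interval $I=(u,t]$ write $\Pi_I=(M_u,M_t)$. Let $\mathcal A_I(a,a')$ be the set of response vectors $y_I$ that carry each component of $a$ to the corresponding component of $a'$ in the corresponding pass.

Induction along the computation gives the following *product property*. For cut points $t_0<\dots<t_r$,

$$\{M_{t_0}=a_0,\dots,M_{t_r}=a_r\}=\mathcal A_{\rm out}\times\prod_{l=1}^r\mathcal A_{(t_{l-1},t_l]}(a_{l-1},a_l). \tag{12}$$

Here $\mathcal A_{\rm out}$ depends only on $(a_0,a_r)$ and constrains only the responses outside $(t_0,t_r]$. Consequently, if the inner pieces and the outside responses are independent, they remain independent given the states at the cut points. Each inner piece then has its original law restricted to its set $\mathcal A$.

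The next lemma supplies the logarithm in (2). For a matrix $\Phi$ with $n$ rows, $\Phi_I$ denotes the rows in $I$, and $\|\Phi_I\|$ is the operator norm.

**Lemma 5.4.** *Let $b\ge b_{\min}$ be powers of two, and suppose that $\|\Phi_{I'}\|^2\le\kappa\max(|I'|,b_{\min})$ for every interval $I'$. Let $I$ be an interval with $|I|\le b$, and let $Y_I=\mu+Z_I$, where $\mu$ is fixed and $Z_I$ is standard normal and independent of the other responses. Then*

$$E\big\|E(\Phi_I^TZ_I\mid\Pi_I)\big\|^2\le\frac{24\,\kappa\, bB}{1+\log_2(b/b_{\min})}.$$

*Proof.* Shift time so that $I=(0,|I|]$, and clip all endpoints below to $[0,|I|]$. Let $P_{u,t}(a,a')$ be the probability of $\mathcal A_{(u,t]}(a,a')$. By (12),

$$F(u,t):=-E\log P_{u,t}(M_u,M_t)=\mathsf I(Z_{(u,t]};M_u,M_t)\in[0,2B].$$

Let $u\le u'\le t$. Given $(M_u,M_t)$, the density of $Z_{(u,u']}$ relative to its unconditional law, evaluated at the actual data, is $P_{u',t}(M_{u'},M_t)/P_{u,t}(M_u,M_t)$. Therefore

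$$\mathsf I(Z_{(u,u']};M_u,M_t)=F(u,t)-F(u',t). \tag{13}$$

Fix a power of two $w\in[b_{\min},b]$. For each residue $e$ modulo $2w$, the intervals $(t-2w,t]$ with $t\equiv e$ partition $I$. Let

$$V_t=\Phi_{(t-2w,t-w]}^TZ_{(t-2w,t-w]},\qquad G_e=\sum_{t\equiv e}V_t.$$

Each index occurs in $w$ of the $2w$ sums, so $\Phi_I^TZ_I=w^{-1}\sum_eG_e$.

For fixed $e$, the $V_t$ are independent and centered. By (12) they are also independent given the states at the cut points of this partition. Their conditional means are therefore orthogonal. These states include $\Pi_I$, so Jensen's inequality gives

$$E\|E(G_e\mid\Pi_I)\|^2\le\sum_{t\equiv e}E\|E(V_t\mid M_{t-2w},M_t)\|^2.$$

A distribution with mean $z$ has divergence at least $\|z\|^2/2$ from the standard normal law. By (13), each summand is thus at most $2\kappa w\{F(t-2w,t)-F(t-w,t)\}$. The Cauchy–Schwarz inequality over $e$ now yields

$$E\|E(\Phi_I^TZ_I\mid\Pi_I)\|^2\le4\kappa\sum_{t=1}^{3b}\{F(t-2w,t)-F(t-w,t)\}.$$

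Sum over $w=b_{\min},2b_{\min},\dots,b$. For each $t$ the differences telescope to at most $2B$. ∎

We also use two published results.

*Two-party inequality* (Hadar et al., 2019, Theorems 4 and 5; Eq. (10) of the arXiv version). Let $(A',A'')$ consist of finitely many independent pairs of standard normal variables with correlation $\rho$. Two parties holding $A'$ and $A''$ exchange finitely many bits, interactively and with private randomness. If $P^\rho$ is the law of the transcript $\Pi$, then

$$\mathrm{KL}(P^\rho\,\|\,P^0)\le\rho^2\,\mathsf I(\Pi;A',A''), \tag{14}$$

where the information is computed at correlation $\rho$.

*Logarithmic Sobolev inequality* (Gross, 1975). If $A$ is normal with covariance at most $2\,\mathrm{Id}$ and $h>0$ is smooth, then

$$E\Big\{h(A)\log\frac{h(A)}{Eh(A)}\Big\}\le E\{h(A)\|\nabla\log h(A)\|^2\}. \tag{15}$$

Its use to bound mutual information by Fisher information appears in Aras et al. (2019).

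### 5.3. *The First Term*

**Lemma 5.5.** *If $\alpha>1/2$ and $B\le n^\beta$, there is a regular prior under which every $(p,S)$-estimator satisfies $nE(T-\bar\sigma^2)^2\ge cB^{-2\alpha}$.*

*Proof.* Let $k$ be the smallest $k_j\ge B$. In each cube of $\mathcal Q_j$ place a rescaled copy $\phi_z$ of a fixed smooth bump with values in $[0,1]$, equal to one on the concentric cube of half the side. Put

$$g=\delta\sum_z\theta_z\phi_z,\qquad \delta=c_0k^{-\alpha},$$

with the $\theta_z$ independent and uniform on $[-1,1]$. For small $c_0$ we have $g\in\mathcal H$. Take $v_0=2$ and $\Phi=(\phi_z(X_i))$, and condition on $(X,\omega,v)$.

Cut the indices into blocks of length $k$, with one possible remainder. Given $\theta$ and the states at all block boundaries, $T$ is constant and the blocks are independent. Hence

$$n^2E(T-\bar\sigma^2)^2\ge\sum_IEF_I^2,\qquad F_I=\|Y_I-\delta\Phi_I\theta\|^2-a_I(\theta,\Pi_I), \tag{16}$$

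where $a_I$ is the conditional mean of the first term. By (12), it depends only on the indicated arguments.

Fix a full block $I$. Let $\mathcal Z$ be the set of $z$ for which $\phi_z(X_i)=1$ for some $i\in I$, and let $r=|\mathcal Z|\le k$. Since $Er\ge k(1-e^{-2^{-d}})$, we have $r\ge ck$ on a set of designs of probability at least $c$. Consider such a design.

Fix also the errors outside $I$ and the $\theta_z$ with $z\notin\mathcal Z$. Then $\Pi_I$ and $F_I$ are functions of $y=Y_I$ and $\vartheta=\theta_{\mathcal Z}$. By (12), each level set of $\Pi_I$ is a product set in $(y,\vartheta)$.

Let $Q$ be the law under which $y\sim N(0,v\,\mathrm{Id})$ is independent of $\vartheta$. The true law has divergence at most $\delta^2k/2\le c_0^2/2$ from $Q$. Their total variation distance is thus at most $c_0/2$.

Under $Q$, draw $(y',\vartheta')$ as a conditionally independent copy of $(y,\vartheta)$ given $\Pi_I$. The four vectors are conditionally independent. Each of the four pairings of a response vector with a coefficient vector has law $Q$ and gives the same $\Pi_I$. Therefore

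$$F_I(y,\vartheta)-F_I(y',\vartheta)-F_I(y,\vartheta')+F_I(y',\vartheta')=-2\delta V, \tag{17}$$

where $V=(x-x')^T(\vartheta-\vartheta')$, and $x,x'$ are the $\mathcal Z$-coordinates of $\Phi_I^Ty$ and $\Phi_I^Ty'$. Given $\vartheta$, the variable $x^T\vartheta$ is centered normal with variance at most $vk$. Thus $EV^4\le Ck^2$.

The coordinates of $x$ are independent normal variables with variance at least one. Hence

$$\mathsf h(x,\vartheta\mid\Pi_I)\ge\tfrac r2\log(2\pi e)+r\log2-2B\log2.$$

Let $\Sigma_x,\Sigma_\vartheta$ be the conditional covariance matrices given $\Pi_I$. We use the arithmetic–geometric mean inequality, then the maximum entropy property of the normal law and Jensen's inequality:

$$EV^2=4E\,\mathrm{tr}(\Sigma_x\Sigma_\vartheta)\ge4rE(\det\Sigma_x\det\Sigma_\vartheta)^{1/r}\ge\frac{4r}{(2\pi e)^2}e^{2\mathsf h(x,\vartheta\mid\Pi_I)/r}\ge ck.$$

The last step uses $r\ge ck\ge cB$.

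By the Paley–Zygmund inequality and (17), $Q(|F_I|\ge c_1\delta k^{1/2})\ge c_2$, where $c_1,c_2>0$ do not depend on $c_0$. Taking $c_0\le c_2$, the same event has probability at least $c_2/2$ under the true law.

After averaging over the quantities held fixed, $EF_I^2\ge c\delta^2k$. There are at least $n/(2k)$ full blocks, so (16) proves the lemma. ∎

### 5.4. *The Second and Third Terms*

**Lemma 5.6.** *Let $\alpha>1/4$, $S\ge(\log n)^{C_0}$ and $B\ge n^\eta$. For every $(p,S)$-estimator there is a regular prior under which $nE(T-\bar\sigma^2)^2\ge c\chi$.*

*Proof.* Take $k=k_J$, $h=2^{-J}$ and $\delta=c_0k^{-\alpha}$. For some $\eta'\in(0,1)$ we have $m\ge n^{\eta'}$. Moreover,

$$\lambda:=n\delta^2/k\le c_0^2m^{-1/2},\qquad n\delta^4\asymp\chi,\qquad n\delta^2\to\infty. \tag{18}$$

Enlarge the state so that, in its last pass, the procedure also accumulates

$$\Gamma=n^{-2}\sum_i\lfloor n\min(Y_i^2,n)\rfloor.$$

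This takes $O(\log n)$ bits, so it at most doubles $B$.

*Step 1: two priors.* Choose a smooth $\phi\ge0$ supported on $[-1,1]$ with $\sum_{z\in\mathbb Z}\phi(t-z)^2=1$. For $z\in\{0,\dots,2^J\}^d$, put $\phi_z(x)=\prod_{r=1}^d\phi(x_r/h-z_r)$. Then $\sum_z\phi_z^2=1$ on $[0,1]^d$. Write $\Phi=(\phi_z(X_i))$.

Fix an integer $N>2/\eta'$. Let the $\theta_z$ be independent with the $N$-point Gauss–Hermite law, which is bounded and shares its first $2N-1$ moments with $N(0,1)$ (cf. Wu and Verdú, 2010). Draw $v$ from $\varpi$ with $v_0=2$.

- Under prior 1, $g=\delta\sum\theta_z\phi_z$ and the error variance is $v$.
- Under prior 0, $g=0$ and the error variance is $v+\delta^2$.

Both priors are regular for small $c_0$. In Steps 2–4 we condition on $(X,\omega,v)$ and show that the final state can hardly distinguish them.

The matrix $\Phi\Phi^T$ has unit diagonal and entries in $[0,1]$. An entry vanishes when the two covariates are more than $2h$ apart in the maximum norm. For an interval $I$, each row sum of $\Phi_I\Phi_I^T$ is therefore stochastically bounded by $1+\mathrm{Bin}(|I|,4^d/k)$.

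Let $b_{\min}$ be a power of two of order $k\log^2n$. By (3), $n/b_{\min}\ge n^c$. The Chernoff and union bounds show that, with probability tending to one,

$$\|\Phi_I\|^2\le\kappa\max(|I|,b_{\min})\quad\text{for all intervals }I,\qquad\kappa=C/k. \tag{19}$$

We work on this event.

*Step 2: normal coefficients.* Replace the $\theta_z$ by standard normal variables, one at a time. Given the other coefficients, each replacement compares two univariate location mixtures of $N(0,1)$, with locations $a\theta_z$ and $a^2\le\delta^2\kappa n\le C\lambda$.

Taylor's theorem in $L^1$ and the matching moments bound their distance by $Ca^{2N}$. The total change in the law of $Y$ is at most $Ck\lambda^N=o(1)$ in total variation. It remains to compare

$$N(0,v\,\mathrm{Id}+\delta^2\Phi\Phi^T)\qquad\text{and}\qquad N(0,(v+\delta^2)\mathrm{Id}).$$

For a power of two $b<2n$, cut the indices into consecutive blocks of length $b$, of which the last may be shorter. Let $P_b$ make these blocks independent, with $Y_I\sim N(0,v\,\mathrm{Id}+\delta^2\Phi_I\Phi_I^T)$. The two laws to be compared are $P_b$ for the largest $b$, and $P_1$.

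For $b\ge2$, let $\mathcal K_b$ be the divergence of $P_b$ from $P_{b/2}$ when only the states at the boundaries of the $b$-blocks are observed. Both laws are products over these blocks. By (12),

$$\mathcal K_b=\sum_I\mathcal K_I,\qquad \mathcal K_I=E_b\log\frac{P_b\{\mathcal A_I(\Pi_I)\}}{P_{b/2}\{\mathcal A_I(\Pi_I)\}}.$$

Again by (12), $\mathcal K_I$ is the divergence between the two laws of $\Pi_I$ with the outside responses held fixed, averaged over those responses under $P_b$. By Pinsker's inequality, the total variation distance between the final states under the two extreme laws is at most $\sum_b\mathcal K_b^{1/2}$.

*Step 3: one block.* Let $I',I''$ be the two $b/2$-blocks in $I$. If one is empty, then $\mathcal K_I=0$. Put

$$\tau^2=\{\kappa\max(b,b_{\min})\}^{-1},\qquad\rho=\delta^2/\tau^2\le C\lambda\le1/2.$$

Let $A=(A',A'')$ consist of independent standard normal pairs with correlation $\rho$. Under $P_b$ we can write

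$$Y_{I'}=\tau\Phi_{I'}A'+\xi'+Z_{I'},\qquad Y_{I''}=\tau\Phi_{I''}A''+\xi''+Z_{I''}.$$

Here $A,\xi',\xi'',Z$ are independent, and $Z$ is standard normal. The vector $\xi'$ is centered normal with covariance

$$(v-1)\mathrm{Id}+(\delta^2-\tau^2)\Phi_{I'}\Phi_{I'}^T,$$

and $\xi''$ is defined likewise. These matrices are nonnegative definite by (19) and $v\ge2$. Making $A'$ and $A''$ independent, with everything else unchanged, gives the law of $Y_I$ under $P_{b/2}$.

Fix the outside responses. Two parties holding $A'$ and $A''$ can generate their halves of the block privately and run the procedure by exchanging its state twice in each pass. Their transcript $\Pi$ has $O(B)$ bits and is equivalent to $(\Pi_{I'},\Pi_{I''})$. In particular, $\mathsf I(\Pi;A)\le CB$.

For $b\ge b_{\min}$ there is a better bound. Put $\xi=(\xi',\xi'')$. For each possible transcript $\pi$, let $h_\pi(A)=P(\Pi=\pi\mid A,\xi)$. Then

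$$\nabla_{A'}\log h_\pi=\tau E(\Phi_{I'}^TZ_{I'}\mid A,\xi,\Pi=\pi),$$

and similarly for $A''$. By (12), this conditional mean depends on $\Pi$ only through $\Pi_{I'}$. Sum (15) over $\pi$ and apply Lemma 5.4 to each half, given $(A,\xi)$. Since $A$ and $\xi$ are independent,

$$\mathsf I(\Pi;A)\le\mathsf I(\Pi;A\mid\xi)\le\frac{C\tau^2\kappa\, bB}{1+\log_2(b/b_{\min})}=\frac{CB}{1+\log_2(b/b_{\min})}.$$

There are at most $3n/b$ blocks. Inequality (14) therefore gives

$$\mathcal K_b\le\begin{cases}\dfrac{C\lambda^2B\,(b/n)}{1+\log_2(b/b_{\min})},&b\ge b_{\min},\\[3mm] C(n/b)B\delta^4\log^4n,&b<b_{\min}.\end{cases}\tag{20}$$

We also need a bound that ignores memory. The divergence between the two laws of $Y_I$ itself is $-\frac12\sum\log(1-\rho_r^2)$, where the $\rho_r\le\rho$ are the canonical correlations between the halves. This is at most $\sum\rho_r^2\le\delta^4\|\Phi_{I'}\Phi_{I''}^T\|_F^2$. Averaging over the designs that satisfy (19),

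$$E\,\mathcal K_b\le C\delta^4nb/k. \tag{21}$$

*Step 4: summing over scales.* If $m=m_*$, then $k\asymp m$. By (18) and (21),

$$E\sum_b\mathcal K_b^{1/2}\le C\lambda k^{1/2}\le Cc_0^2.$$

Otherwise $m=B/\log n$. For $b\ge(nb_{\min})^{1/2}$, the denominator in (20) is at least $c\log n$. For smaller $b$, the factor $b/n$ is polynomially small. Hence

$$\sum_{b\ge b_{\min}}\mathcal K_b^{1/2}\le C\lambda(B/\log n)^{1/2}\le Cc_0^2.$$

For $b<b_{\min}$, take the geometric mean of the bounds (20) and (21), and use (18):

$$E\,\mathcal K_b\le Cn\delta^4(B/k)^{1/2}\log^2n\le Ck^{1/2-2\alpha}\log^3n.$$

This is polynomially small because $\alpha>1/4$, and there are only $O(\log n)$ scales.

Choose $c_0$ small. Including the failure probability of (19) and the error from Step 2, the joint laws of $(X,\omega,T,\Gamma)$ under the two priors are within $1/2$ in total variation.

*Step 5: conclusion.* Under both priors, $\Gamma=n^{-1}\sum Y_i^2+o_P(\delta^2)$ by (18). Under prior 0, this says $\Gamma=\bar\sigma^2+o_P(\delta^2)$.

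Under prior 1, $Eg(x)^2=\delta^2$ for every $x$, $|g|\le C\delta$, and values of $g$ at points more than $2h$ apart are independent. Thus $n^{-1}\sum g(X_i)^2$ has mean $\delta^2$ and variance $O(\delta^4/k)$. Also $n^{-1}\sum g(X_i)\epsilon_i$ has mean square $O(\delta^2/n)=o(\delta^4)$. So $\Gamma=\bar\sigma^2+\delta^2+o_P(\delta^2)$.

Consider the test that chooses prior 1 when $\Gamma-T>\delta^2/2$. By Step 4, its two error probabilities add to at least $1/2$. Under one of the priors, therefore,

$$P(|T-\bar\sigma^2|\ge\delta^2/4)\ge1/5.$$

Under that prior, $nE(T-\bar\sigma^2)^2\ge n\delta^4/80\ge c\chi$. ∎

*Proof of Theorem 3.2.* If $\alpha\le1/2$ or $B\ge n^\beta$, then $B^{-2\alpha}\le\chi$, and we use Lemma 5.6. If $\alpha>1/2$ and $B\le n^{\beta/2}$, then $\chi\le B^{-2\alpha}$, and we use Lemma 5.5. In the remaining range both lemmas apply, with $\eta=\beta/2$.

In every case some regular prior gives $nE(T-\bar\sigma^2)^2\ge c\psi_n(B)$. Since $n\psi_n(B)\ge n^{2/(4\alpha+1)}\to\infty$, Lemma 5.3 yields the bound. The arguments allowed the procedure to depend arbitrarily on $(X,\omega)$, which proves the last assertion. ∎
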